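\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hF}{\widehat{F}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\tM}{\widetilde{M}}
\newcommand{\ha}{\widehat{a}}
\newcommand{\hm}{\widehat{m}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Nonparametric Pseudo-Observations for the Restricted\\ Mean Survival Time with Interval-Censored Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

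\begin{abstract}
For interval-censored data, we ask whether the conditional Restricted Mean Survival Time (RMST) can be estimated from pseudo-observations of the nonparametric maximum likelihood estimator. This estimator converges at the cube-root rate and is not a smooth function of the data. The theory developed for the Kaplan-Meier estimator therefore does not apply, and parametric substitutes are commonly used. We prove that, when visit times are separated, its standard, split and infinitesimal pseudo-observations all converge in mean square to a conditionally unbiased transformation of the data. With the infinitesimal version, regression estimators are asymptotically normal at the root-$n$ rate and the sandwich variance is conservative. With the same version and bounded conditional densities, the super learner satisfies the oracle inequality of uncensored data up to a logarithmic factor. No smoothing parameter and no model for the visit times are needed.

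\textbf{Keywords:} Interval-censoring, RMST, pseudo-observations, jackknife, Turnbull estimator, super learner.
\end{abstract}

\section{Introduction}

Many clinical events are detected at a visit and are never timed exactly. A relapse seen on a scan, or an infection revealed by a blood test, is only known to have occurred since the previous examination. For such interval-censored data one would still like to predict the restricted time to event from covariates, which under a quadratic loss means estimating the conditional Restricted Mean Survival Time (RMST). Even comparing two prediction algorithms is then difficult, because no event time is available to score them against.

With right-censored data, pseudo-observations solve this problem \citep{AHK}. The jackknife is applied to the integrated Kaplan-Meier curve, and the resulting values are treated as uncensored outcomes. The justification is a von Mises expansion, which shows that they have asymptotically the right conditional mean and that regression estimators based on them are asymptotically normal \citep{GGS,JM,OPP}. \citet{CPB} introduced split pseudo-observations and used the same expansion to extend the oracle inequality of the super learner \citep{DL,LPH} to right-censored data. They suggest carrying the method over to other observation schemes.

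Interval-censoring is a scheme for which this foundation is missing. The counterpart of the Kaplan-Meier estimator is the nonparametric maximum likelihood estimator (NPMLE) of \citet{Tur}. Pseudo-observations based on it have been proposed for regression models and trees \citep{HAT12,HAT14,YLDC}, but we know of no proof of their validity. The NPMLE converges at the rate $n^{1/3}$, and its support can change when one observation is removed. \citet[Section~4.1]{Bou} sets it aside because of this slow rate and works with parametric or piecewise constant hazards; spline versions are due to \citet{Sab} and \citet{Joh}. He also shows that parametric pseudo-observations do not in general have the right conditional mean. It is known that smooth functionals of the NPMLE, such as the mean, are asymptotically linear with one or two visits \citep{GW,HW,GG97,GG99}. This does not settle the question, since the remainder in these results is $o_\Prob(n^{-1/2})$ and the jackknife multiplies it by $n$.

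In this work we prove that the NPMLE does give valid pseudo-observations for the RMST, with any random number of separated visits. Section~\ref{sec:po} gives their expansion, for the standard, split and infinitesimal versions. Section~\ref{sec:reg} treats regression models and Section~\ref{sec:sl} the super learner. In these two sections, the parametric rates are obtained for the infinitesimal version, and slower rates for the others. All proofs are in Section~\ref{sec:tech}.

\section{Pseudo-observations}\label{sec:po}

Let $T^*$ be the event time, $F$ its distribution function and $Z$ a covariate vector. An individual is examined at times $0<U_1<\dots<U_J\le\tau_H$, where $J\ge1$ is random and $\tau_H<\infty$ is the end of follow-up. We set $U_0=0$ and $U_{J+1}=\infty$, and we observe $Z$ and the interval $A=(L,R]$ of the form $(U_j,U_{j+1}]$ that contains $T^*$. This is the mixed case model of \citet{SY}; current status data correspond to $J=1$. The data are $n\geq 2$ independent copies $(A_i,Z_i)$. For a fixed $\tau\le\tau_H$ we write
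\[
\mu=\E[T^*\wedge\tau],\qquad \psi^*(Z)=\E[T^*\wedge\tau\mid Z].
\]

\begin{assumption}[Independent visits]\label{as:ind}
The schedule $(J,U_1,\dots,U_J)$ is independent of $(T^*,Z)$.
\end{assumption}

\begin{assumption}[Regularity]\label{as:reg}
\leavevmode
\begin{enumerate}
\item[(i)] $F(0)=0$ and $F(\tau_H)<1$. On $[0,\tau_H]$, $F$ has a density $f$ of bounded variation that is bounded away from zero.
\item[(ii)] The gaps $U_{j+1}-U_j$, $1\le j<J$, are bounded below by a positive constant.
\item[(iii)] $U_1$ and $U_J$ have densities of bounded variation. The mean measure of the pairs $(U_j,U_{j+1})$, $1\le j<J$, has a bounded density whose variation in each argument is bounded uniformly in the other.
\item[(iv)] The mean measure of the visits $U_1,\dots,U_J$ has a density bounded away from zero on $[0,\tau_H]$.
\end{enumerate}
\end{assumption}

The first visit may be arbitrarily close to $0$. Some condition like (iv) is needed, since $F$ is only identified at times where visits can occur.

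The NPMLE $\hF$ maximizes $\sum_i\log F'(A_i)$ over distributions $F'$ on $(0,\infty]$. We use the version supported by $\{R_1,\dots,R_n\}$, which is unique, and we set $\hmu=\int_0^\tau(1-\hF(t))\,dt$. The \emph{standard pseudo-observations} are
\begin{equation}\label{eq:std}
\Gamma_i=n\hmu-(n-1)\hmu^{-i},
\end{equation}
where $\hmu^{-i}$ is computed without observation $i$. The \emph{split pseudo-observation} of \citet{CPB} is obtained by adding one observation to an auxiliary sample of size $n_1$ and computing \eqref{eq:std} for it in the enlarged sample.

The \emph{infinitesimal pseudo-observations} replace the deletion of an observation by a derivative with respect to its weight \citep{Jae,PAO,Bou}. Let $t_1<\dots<t_{r+1}\le\infty$ be the atoms of $\hF$, and let $B_j=[t_j,t_{j+1})$. Define vectors $x_i$ and $z$ in $\mathbb R^r$ by
\[
x_{ij}=\frac{\one\{R_i\in B_j\}-\one\{L_i\in B_j\}}{\hF(A_i)},\qquad z_j=-\text{length}(B_j\cap[0,\tau]).
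\]
Then
\begin{equation}\label{eq:inf}
\Gamma_i=\hmu+z^\top\Big(\frac1n\sum_{l=1}^nx_lx_l^\top\Big)^{-1}x_i .
\end{equation}
The matrix is always invertible, and one fit of the NPMLE gives all $n$ values.

Throughout, $C$ and $c$ denote positive constants that do not depend on $n$ and may change from line to line.

\begin{theorem}\label{th:exp}
Suppose that Assumptions~\ref{as:ind} and~\ref{as:reg} hold. There is a bounded function $m$, determined by $F$, $\tau$ and the law of the visits, such that $Y_i=\mu+m(A_i)$ satisfies
\begin{equation}\label{eq:unb}
\E[Y_i\mid T_i^*,Z_i]=T_i^*\wedge\tau .
\end{equation}
The standard and the infinitesimal pseudo-observations both satisfy
\begin{equation}\label{eq:exp}
\Gamma_i=Y_i+\xi_{i,n},\qquad \E[\xi_{i,n}^2]\le C(\log n)^C\,n^{-1/3},
\end{equation}
and $\max_i|\Gamma_i|\le C\log n$ with probability at least $1-Cn^{-5}$. Split pseudo-observations satisfy \eqref{eq:exp} with $n_1+1$ in place of $n$.
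\end{theorem}

In particular $\E[\Gamma_i\mid Z_i]\to\psi^*(Z_i)$ in mean square, whatever the dependence between $T^*$ and $Z$. This is the property on which the pseudo-observation method rests.

The proof does not linearize the NPMLE. We lower the weight of observation $i$ continuously from $1$ to $0$. Along this path, the derivative of $\hmu$ is given by a discrete information equation on the current support. The support depends on $i$ and on the weight, but we show that all these supports lie in a single set of about $n^{1/3}$ points. Each discrete solution has a total squared error of about $n^{1/3}$, and the leverages of the observations in a space of dimension $n^{1/3}$ sum to at most $n^{1/3}$. The product of these two numbers, divided by $n$, gives \eqref{eq:exp}.

A by-product is a confidence interval for the marginal RMST that needs no tuning.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{th:exp}, $\sqrt n(\hmu-\mu)$ converges in distribution to $\mathcal N(0,\mathrm{Var}(Y_1))$. The empirical variance of the standard or infinitesimal pseudo-observations converges in probability to $\mathrm{Var}(Y_1)$. Thus the jackknife variance estimator is consistent.
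\end{corollary}

\section{Regression}\label{sec:reg}

Suppose that $\psi^*(Z)=\psi(\beta_0,Z)$ for a known function $\psi$ and a finite-dimensional parameter $\beta_0$. As with right-censored data, we estimate $\beta_0$ by solving
\begin{equation}\label{eq:gee}
\frac1n\sum_{i=1}^n\zeta(\beta,Z_i)\big(\Gamma_i-\psi(\beta,Z_i)\big)=0,
\end{equation}
where $\zeta$ has the dimension of $\beta$. With all functions evaluated at $(\beta_0,Z)$, let
\[
\Omega=\E[\zeta\,\nabla_\beta\psi^\top],\qquad \Sigma=\E[\zeta\zeta^\top(Y-\psi)^2].
\]

\begin{theorem}\label{th:reg}
Suppose that Assumptions~\ref{as:ind} and~\ref{as:reg} hold and that $\Omega$ is invertible. Suppose that $\zeta$, $\psi$ and their first two derivatives in $\beta$ are bounded, uniformly in $Z$ and in $\beta$ near $\beta_0$.
\begin{description}
\item[Consistency.] With standard or infinitesimal pseudo-observations, Equation~\eqref{eq:gee} has, with probability tending to one, a solution $\widehat\beta$ such that $\widehat\beta-\beta_0=O_\Prob((\log n)^Cn^{-1/6})$.
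\item[Asymptotic normality.] With infinitesimal pseudo-observations, there is a bounded vector function $s$ with $\E[s(A)\mid T^*,Z]=0$ such that
\[
\sqrt n(\widehat\beta-\beta_0)=\frac{\Omega^{-1}}{\sqrt n}\sum_{i=1}^n\Big\{\zeta(\beta_0,Z_i)\big(Y_i-\psi^*(Z_i)\big)-s(A_i)\Big\}+o_\Prob(1).
\]
The limit law is centered normal with covariance $\Omega^{-1}(\Sigma-\E[ss^\top])\Omega^{-\top}$. The usual sandwich estimator converges to $\Omega^{-1}\Sigma\Omega^{-\top}$ and is therefore conservative.
\end{description}
\end{theorem}

The function $s$ is defined in Lemma~\ref{lem:lin}. The conclusion has the same form as that of \citet{JM} for the Kaplan-Meier estimator, although the estimator being jackknifed here converges only at the cube-root rate.

\section{Super Learner}\label{sec:sl}

Let $\widehat\psi_1,\dots,\widehat\psi_{K_n}$ be arbitrary learners for interval-censored data, with predictions in $[0,\tau]$. They may be likelihood-based, or they may be regression algorithms applied to pseudo-observations of their own training set. The discrete super learner is computed as follows.
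\begin{enumerate}
\item Split the data, independently of their values, into $V\ge2$ folds of size $n_V=n/V\ge2$.
\item For each fold $v$, train every learner on the other folds. This gives predictors $\widehat\psi_k^{\,v}$.
\item Compute the pseudo-observations $\Gamma_i$ of fold $v$ from that fold alone.
\item Select the index $\widehat k$ that minimizes $\sum_v\sum_{i\in\text{fold }v}(\Gamma_i-\widehat\psi_k^{\,v}(Z_i))^2$.
\end{enumerate}
In the general theory of \citet{LD}, the loss for censored data involves nuisance parameters that must be estimated, such as the law of the visits. Here none is modeled.

Performance is measured on the true event times. For a new pair $(T^*,Z)$, let
\[
\widetilde\theta_n(k)=\frac1V\sum_{v=1}^V\E\big[(T^*\wedge\tau-\widehat\psi_k^{\,v}(Z))^2\bigm|\widehat\psi_k^{\,v}\big],\qquad
\theta^*=\E\big[(T^*\wedge\tau-\psi^*(Z))^2\big],
\]
and let $\widetilde k$ be the oracle selector, which minimizes $\widetilde\theta_n$.

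\begin{theorem}\label{th:sl}
Suppose that Assumptions~\ref{as:ind} and~\ref{as:reg} hold. If infinitesimal pseudo-observations are used and $T^*$ has, given $Z$, a density on $[0,\tau_H]$ that is bounded uniformly in $Z$, let
\[
\Delta_n=\frac{1+\log K_n}{n_V}.
\]
In all other cases, with standard or infinitesimal pseudo-observations, add $n_V^{-1/3}$ to $\Delta_n$.
\begin{description}
\item[Finite sample result.] There is a constant $C$, not depending on the learners or on $V$, such that for all $\alpha\in(0,1]$,
\[
0\le\E[\widetilde\theta_n(\widehat k)-\theta^*]\le(1+\alpha)\,\E[\widetilde\theta_n(\widetilde k)-\theta^*]+\frac{C(\log n_V)^C}{\alpha}\,\Delta_n .
\]
\item[Asymptotic result.] If $(\log n_V)^C\Delta_n/\E[\widetilde\theta_n(\widetilde k)-\theta^*]\to0$, then
\[
\frac{\E[\widetilde\theta_n(\widehat k)-\theta^*]}{\E[\widetilde\theta_n(\widetilde k)-\theta^*]}\to1 .
\]
\end{description}
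\end{theorem}

In the first case the remainder is, up to the logarithmic factor, the one that \citet{DL} obtain when all event times are observed. The bound with the additional term also holds, with the same proof, for the split algorithm of \citet{CPB} with the NPMLE in place of the Kaplan-Meier estimator. The continuous super learner is covered by including a grid of convex combinations in the library.

\section{Conclusion}

The cube-root rate of the NPMLE does not prevent the use of pseudo-observations for the RMST. They have asymptotically the right conditional mean without any parametric model. Their infinitesimal version, which is also the cheapest to compute, supports root-$n$ inference and selection among arbitrary learners at nearly the uncensored rate.

Some questions remain open. For the standard version we have proved the expansion, the consistency of regression estimators and an oracle inequality, but not the root-$n$ results. The proofs use the separation of the visits and the independence between visits and covariates. They also rely on integration over time, and give no result for the survival probability at a single time point.

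\section{Technical Results}\label{sec:tech}

We put $\lambda=\log n$ and $\eps=(\lambda/n)^{1/3}$, and we write $x\lesssim y$ for $x\le C\lambda^Cy$. We may assume that $n$ is large and that the endpoints in $(0,\tau_H]$ are distinct.

We change the time scale, sending $t\le\tau_H$ to $F(t)$ and all later times to $1$. Let $b=F(\tau_H)<1$. Possible values of $A$ are called \emph{cells}, and the probability that $T^*$ falls in a cell is now its length $|A|$. By Assumption~\ref{as:ind}, the law of $A$ is
\[
P(dA)=|A|\,Q(dA),
\]
where $Q$ is the mean measure of the cells $(U_j,U_{j+1}]$, $0\le j\le J$. It has densities $q_0(r)$ on the cells $(0,r]$, $q_1(l)$ on the cells $(l,1]$, and $q(l,r)$ on the others. They inherit the properties in Assumption~\ref{as:reg}. Fix $0<\eta\le\min(b/4,1-b)$ such that $|A|\ge\eta$ whenever $L>0$. For a function $\phi$ of the cell and $u\in(0,b]$, let
\[
Q_u^R\phi=q_0(u)\phi(0,u)+\int q(l,u)\phi(l,u)\,dl,\qquad
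Q_u^L\phi=q_1(u)\phi(u,1)+\int q(u,r)\phi(u,r)\,dr .
\]
Each visit ends one cell and starts another, so $Q_u^R1=Q_u^L1=g(u)$, with $c\le g\le C$. Such identities between densities are understood almost everywhere.

For a function $N$ on $(0,b]$ we set $N(0)=N(1)=0$ and $N(A)=N(R)-N(L)$. Distribution functions keep the value $1$ at $1$. For $I\subset(0,b]$ we write $\partial_I(A)=\one\{R\in I\}-\one\{L\in I\}$. For bounded $N$,
\begin{equation}\label{eq:bal}
P\big[N(A)/|A|\big]=\int N(A)\,dQ=0 .
\end{equation}
Let $D(u)=\hF(u)-u$. Then $\hmu-\mu=\ell(D)$, where
\[
\ell(N)=\int_0^b\omega_0N,\qquad \omega_0(u)=-\frac{\one\{u\le F(\tau)\}}{f(F^{-1}(u))}.
\]
Finally, let $\TV$ denote total variation, and define
\[
a(M,N)=P\Big[\frac{M(A)N(A)}{|A|^2}\Big],\qquad \|\omega\|_*=\sup|\omega|+\sup_{u\le b}\TV(\omega;[u/2,u]).
\]
Note that $\|\omega_0\|_*<\infty$. The next lemma solves the information equation, studied for two visits by \citet{GG97}.

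\begin{lemma}\label{lem:info}
If $\|\omega\|_*<\infty$, there is a function $M_\omega$, linear in $\omega$, such that $a(M_\omega,N)=\int\omega N$ for all bounded $N$, and
\[
|M_\omega(u)|+\TV(M_\omega;(0,u])\le C\|\omega\|_*\,u .
\]
In particular $m_\omega(A)=M_\omega(A)/|A|$ is bounded by $C\|\omega\|_*$.
\end{lemma}

\begin{proof}
If $M(u)/u$ is bounded, then $a(M,N)=\int(\delta M-\cK M)N$. Here $\delta(u)=(Q_u^R+Q_u^L)|A|^{-1}$, and $\cK$ is the integral operator with the bounded kernel $q(u\wedge v,u\vee v)/|u-v|$. The function $u\delta(u)$ has bounded variation and is at least $g(u)$.

For $\Psi(u)=u(1-u)$ we have $\Psi(A)/|A|=1-L-R$. Hence
\[
(\delta\Psi-\cK\Psi)(u)=(Q_u^R-Q_u^L)(1-L-R)=(Q_u^R+Q_u^L)|A|\ge c .
\]
Since $\delta\Psi\le C$, the positive operator $\delta^{-1}\cK$ is a contraction for the norm $\sup|M|/\Psi$. So $\delta M-\cK M=\omega$ has a solution with $|M(u)|\le Cu\sup|\omega|$. By Assumption~\ref{as:reg}(iii), $\TV(\cK M)\le C\sup|\omega|$. Therefore $M(u)/u=(\omega+\cK M)(u)/(u\delta(u))$ has $\|\cdot\|_*$-norm at most $C\|\omega\|_*$. Summing over dyadic intervals gives the bound on the variation.
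\end{proof}

We define $m=m_{\omega_0}$. Let $N_t(u)=\one\{t\le u\}-u$, so that $N_t(A)=\one\{t\in A\}-|A|$. For bounded $\phi$, Assumption~\ref{as:ind} gives
\begin{equation}\label{eq:cond}
\E[\phi(A)\mid T^*=t,Z]=\int\one\{t\in A\}\,\phi\,dQ=P\phi+P\big[\phi\,N_t(A)/|A|\big].
\end{equation}
For $\phi=m$ this equals $\ell(N_t)$, which is $t\wedge\tau-\mu$ on the original scale. This proves \eqref{eq:unb}.

\subsection{The weighted NPMLE}

Fix $i$ and $w\in(0,1]$. Give weight $w_i=w$ to observation $i$ and weight $w_j=1$ to the others, and let $P_w\phi=n^{-1}\sum_jw_j\phi(A_j)$. For $w=1$ this is the empirical measure $P_n$. Let $\hF_{i,w}$ maximize $P_w\log F'(A)$ over distributions on $\{R_1,\dots,R_n\}$. We drop the indices $(i,w)$ when no confusion is possible.

By strict concavity, the values $\hF(A_j)$ are unique and positive. They determine the masses from left to right, so $\hF$ is unique. Moving mass to the next right endpoint decreases no $F'(A_j)$, so $\hF$ is also optimal among all distributions. Consequently $t\mapsto P_w[\one\{t\in A\}/\hF(A)]$ is maximal at every atom of $\hF$. We call the atoms in $(0,b]$ \emph{knots}. Taking differences, for a knot $t$ and $I\subset(0,b]$,
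\begin{equation}\label{eq:kkt}
P_w\Big[\frac{\partial_I(A)}{\hF(A)}\Big]\ge0\ \text{ if }I=[t,t'],\qquad
P_w\Big[\frac{\partial_I(A)}{\hF(A)}\Big]\le0\ \text{ if }I=[t',t).
\end{equation}
The second inequality also holds for $I=[t',b]$ when $\hF(b)<1$.

A \emph{block} $B$ is a maximal subinterval of $(0,b]$ on which $\hF$ is constant with a value $\hF_B\in(0,1)$. Let $\cV$ be the span of the indicators of the blocks. Elements of $\cV$ are two-sided directions of perturbation for $\hF$, so
\begin{equation}\label{eq:score}
P_w\big[N(A)/\hF(A)\big]=0,\qquad N\in\cV .
\end{equation}
Let $n_B$ be the weighted number of endpoints in $B$. A block starts at a right endpoint, and by \eqref{eq:score} it contains the left endpoint of another observation. Thus $n_B\ge1$. Define
\[
\ha(M,N)=P_w\big[M(A)N(A)/\hF(A)^2\big].
\]

\begin{lemma}\label{lem:exact}
\leavevmode
\begin{enumerate}
\item[(a)] For $N\in\cV$, $\ha(N,N)\ge n^{-1}\sum_Bn_BN_B^2/\hF_B$. Hence there is a unique $\hM\in\cV$ such that $\ha(\hM,N)=\ell(N)$ for all $N\in\cV$. We set $\hm(A)=\hM(A)/\hF(A)$.
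\item[(b)] $|\hM|\le\Lambda\hF(1-\hF)$, where $\Lambda=\sup|\omega_0|\max_Bn|B|/n_B$.
\item[(c)] The map $w\mapsto\hF_{i,w}$ is continuous on $(0,1]$ and has a limit $\hF_{i,0}$ at $0$. Except at finitely many points it is continuously differentiable, and
\[
n\frac{d}{dw}\ell(\hF_{i,w})=\hm_{i,w}(A_i).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\widehat\Psi=\hF(1-\hF)\in\cV$. For $N\in\cV$, a direct calculation gives
\[
\frac{\widehat\Psi(A)N(A)}{\hF(A)^2}=\frac{\big((1-2\hF)N\big)(A)}{\hF(A)}+N(L)+N(R).
\]
Since $(1-2\hF)N\in\cV$, Equation~\eqref{eq:score} yields
\begin{equation}\label{eq:ground}
\ha(\widehat\Psi,N)=\frac1n\sum_Bn_BN_B .
\end{equation}
Write $N=X\widehat\Psi$ with $X\in\cV$. The discrete Picone identity reads
\[
N(A)^2-\widehat\Psi(A)\,(X^2\widehat\Psi)(A)=\widehat\Psi(L)\widehat\Psi(R)X(A)^2\ge0.
\]
So $\ha(N,N)\ge\ha(\widehat\Psi,X^2\widehat\Psi)$, and (a) follows from \eqref{eq:ground}.

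(b) Let $X=\pm\hM-\Lambda\widehat\Psi$. By \eqref{eq:ground}, $\ha(X,N)\le0$ for every nonnegative $N\in\cV$. The positive part $X_+$ satisfies $X_+(A)^2\le X(A)X_+(A)$. Hence $\ha(X_+,X_+)\le0$ and $X_+=0$.

(c) Continuity follows from uniqueness and compactness. The optimality conditions are polynomial equalities and inequalities in $w$ and the masses, so the masses are bounded semialgebraic functions of $w$. They therefore have limits at $0$. Outside a finite set they are continuously differentiable and the set of atoms is locally constant. There the derivative $\dot F$ belongs to $\cV$, and differentiating \eqref{eq:score} gives $n\,\ha(\dot F,N)=N(A_i)/\hF(A_i)$. Take $N=\hM$.
\end{proof}

Writing $\hM$ in the basis of block indicators shows that \eqref{eq:inf} equals $\hmu+\hm(A_i)$, with $w=1$. By (b), $\hm(A_i)^2\le n\,\ha(\hM,\hM)=n\,\ell(\hM)\le Cn^2$. Thus both \eqref{eq:std} and \eqref{eq:inf} are always bounded by $Cn$.

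\subsection{Uniform bounds}

A \emph{rectangle} is a set of cells $S=\{L\in I,R\in I'\}$, where $I,I'\subset[0,1]$ are intervals. Put $v=\inf I'$, so that $|A|\ge\eta v$ on $S$. If $0\notin I$ we can take $v\ge\eta$. There is an event $\cE$ of probability at least $1-Cn^{-5}$, depending only on $A_1,\dots,A_n$, on which
\begin{equation}\label{eq:rect}
\big|(P_w-P)[\,|A|^{-p}\one_S]\big|\le Cv^{-p}\Big(\sqrt{P(S)\lambda/n}+\lambda/n\Big)
\end{equation}
for all $(i,w)$, all rectangles and $p\in\{0,1,2\}$, with $v\ge\eps$ required if $p>0$. For $P_n$ and intervals with ends on a grid of mesh $n^{-2}$, this follows from Bernstein's inequality and a union bound. Every rectangle lies between two such rectangles whose probabilities differ by $O(n^{-2})$. Changing one weight costs at most $Cv^{-p}/n$.

For $I\subset(0,b]$ we have $c|I|\le P(L\in I)\le C|I|$ and $P(R\in I)\le C|I|\sup I$. So, on $\cE$, intervals free of endpoints have length at most $C\lambda/n$, and $n|B|\le C\lambda n_B$ for every block. Lemma~\ref{lem:exact} then gives
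\begin{equation}\label{eq:hardy}
|\hM|\le C\lambda\hF(1-\hF),\qquad \sum_B|B|\,N_B^2/\hF_B\le C\lambda\,\ha(N,N)\quad(N\in\cV).
\end{equation}

Define $\sigma(u)=\eps+\min\{1,\sqrt{\lambda/(n(b-u))}\}$ on $(0,b]$. Uniform cube-root rates for two separated visits go back to \citet{Gro}. We need a version that holds for all weights and up to the boundary.

\begin{lemma}\label{lem:unif}
On $\cE$, for all $(i,w)$ and all $u\in(0,b]$, we have $-C\eps\le\hF_{i,w}(u)-u\le C\sigma(u)$.
\end{lemma}

\begin{proof}
For an interval $I$, let $X_R=P_w[\one\{R\in I\}/|A|]$ and $X_L=P_w[\one\{L\in I\}/|A|]$. Their population values both equal $\int_Ig$. Let $\pi(u)=5-u^2$. The function $D/\pi$ decreases between knots and is at most $1/4$ in absolute value.

\emph{Upper bound on $(0,b-\eps]$.} Let $h$ be the supremum of $D/\pi$ on this interval, and suppose that $h$ exceeds a large multiple of $\eps$. It is attained at a knot $t$. On $I=[t,t+\eps]$ we have $D\ge h\pi(t)-\eps$.

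If $t<\eps$, the cells with $R\in I$ have $\hF(A)\ge4h$ and total $P_w$-mass at most $C\eps^2$. Those with $L\in I$ have mass at least $c\eps$. So \eqref{eq:kkt} gives $C\eps^2/h\ge c\eps$, that is, $h\le C\eps$.

Now let $t\ge\eps$. We discard the cells with $L\in I$ and $R\in(b-\eps,b]$. This preserves the first inequality in \eqref{eq:kkt} and changes $X_L$ by $O(\eps^2)$. For each remaining cell with an endpoint in $I$, we have $D\le h\pi$ at the other endpoint. Since $\pi(t)-\pi(u)=(u-t)(u+t)$,
\begin{equation}\label{eq:barrier}
\frac{D(A)}{|A|}\ \begin{cases}
\ge h/t&\text{if }R\in I,\ L=0,\\
\ge-2th-C\eps&\text{if }R\in I,\ L>0,\\
\le-2th-\eta h+C\eps&\text{if }L\in I.
\end{cases}
\end{equation}
The second case occurs only if $t\ge\eta/2$. Hence $\hF(A)/|A|=1+D(A)/|A|$ is larger on every cell with $R\in I$ than on every cell with $L\in I$, by a factor of at least $1+ch/t$. By \eqref{eq:kkt}, $X_R\ge(1+ch/t)X_L$. By \eqref{eq:rect}, $X_R/X_L=1+O(\eps/\sqrt t)$. Thus $h\le C\eps$.

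\emph{Lower bound.} Let $h=\sup_{(0,b]}(-D/\pi)$ exceed a large multiple of $\eps$. It is either a left limit at a knot $t$, or it is attained at $t=b$ with $\hF(b)<1$. In both cases $t\ge4h$. Take $I=[t-\eps,t)$ or $I=[b-\eps,b]$, respectively. Then $-D\ge h\pi(t)-\eps$ on $I$, and \eqref{eq:barrier} holds for $-D$ with no cell discarded. The second inequality in \eqref{eq:kkt} gives $X_L\ge(1+ch/t)X_R$, so again $h\le C\eps$.

\emph{Upper bound for $u>b-\eps$.} If there is no knot in $(b-\eps,u]$, then $D(u)\le D(b-\eps)$. Otherwise let $t$ be the last one, $I=[t,b]$ and $h=D(t)\ge D(u)$. We may assume that $h/\eps$ and $n|I|/\lambda$ exceed a large constant. Cells with $R\in I$ have $\hF(A)\ge|A|+h/2$. Cells with $L\in I$ have $R=1$ and $\hF(A)\le|A|$. Therefore
\[
1+h/2\le X_R/X_L\le1+C\sqrt{\lambda/(n|I|)},
\]
and $|I|\ge b-u$.
\end{proof}

Fix a large constant $C_0$. A cell is \emph{irregular} if it is $(0,r]$ with $r<C_0\eps$ or $(l,1]$ with $l>b-C_0\lambda/n$. All other cells are \emph{regular}. Let
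\[
\rho(A)=\min\{1,(\sigma(L)+\sigma(R))/|A|\}.
\]
Lemma~\ref{lem:unif} shows that, on $\cE$, blocks have length at most $C\eps$, and regular cells satisfy
\begin{equation}\label{eq:ratio}
c|A|\le\hF(A)\le C|A|,\qquad |D(A)|\le C\rho(A)|A| .
\end{equation}
Irregular cells have $\rho\ge c$, and their total mass under $P$, and under $P_n$ on $\cE$, is at most $C\eps^2$. Moreover $\rho\ge\eps$, $\int\sigma\le C\eps$ and $P\rho^2\lesssim\eps^2$.

\subsection{A common support for all weighted estimators}

Let $\cC$ be the set of points that are a knot of $\hF_{i,w}$ for at least one pair $(i,w)$, and let $\kappa=\#\cC+n^{1/3}$. For a single isotonic fit, the order $n^{1/3}$ of the number of knots is classical \citep{MW}. To treat all weights at once, we show that every knot is nearly a contact point between a fixed random walk and a Lipschitz minorant. Such contact sets were studied for L\'evy processes by \citet{AE}.

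\begin{lemma}\label{lem:knots}
$\E[\kappa^2\one_\cE]\lesssim n^{2/3}$.
\end{lemma}

\begin{proof}
On $\cE$, at most $Cn\eps^2$ right endpoints in $(0,b]$ lie outside $[2C_0\eps,b-2C_0\lambda/n]$. Partition this range into $O(\lambda)$ intervals $I$ such that $|I|\le c_1\min(\inf I,b-\sup I)$. By Minkowski's inequality, it suffices to bound the second moment of $\#(\cC\cap I)\one_\cE$ by $C(n\eps^2)^2$ for each of them.

Fix $I$, and let $I^*$ be the interval with the same center and three times the length. For small $c_1$, the cells with an endpoint in $I^*$ are regular, have only one endpoint there, and have total probability $p_*\le1/2$. Put
\[
v=\inf I,\qquad\nu=nv,\qquad\rho_I=\sigma(\sup I)/v .
\]
Then $\nu|I|\rho_I^2\le Cn\eps^2$. To each of these cells we attach the two marks
\[
x_\pm(A)=\frac v{|A|}\big(\pm\partial_{I^*}(A)+C\rho(A)\big).
\]
They are bounded by a constant and do not depend on $(i,w)$. By \eqref{eq:ratio}, $x_\pm(A)\ge\pm v\,\partial_{I^*}(A)/\hF_{i,w}(A)$ on $\cE$. It follows from \eqref{eq:kkt} that each $t\in\cC\cap I$ is a right endpoint such that, for all $h\le|I|$,
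\begin{equation}\label{eq:persist}
\sum_{j:\text{ endpoint in }(t,t+h]}x_+(A_j)\ge-C,\qquad
\sum_{j:\text{ endpoint in }[t-h,t)}x_-(A_j)\ge-C .
\end{equation}
The constant accounts for the cell that ends at $t$ and for the weight $w$. Let $\kappa_I$ be the number of right endpoints in $I$ that satisfy \eqref{eq:persist}.

Compare the sample, restricted to these cells, with a Poisson process of intensity $nP$. At a configuration of $j$ points, the ratio of their laws is
\[
\Prob\big(\mathrm{Poi}(n-np_*)=n-j\big)\big/\Prob\big(\mathrm{Poi}(n)=n\big)\le C .
\]
So we may bound $\E\kappa_I^2$ under the Poisson law. Each sum in \eqref{eq:persist} is then a process $X_h$ with independent increments and bounded jumps. At position $u$, the terms $\partial_{I^*}$ cancel in its drift, which is
\[
C\nu\,(Q_u^R+Q_u^L)\rho\le C\nu\rho_I .
\]
If $\rho_I$ is smaller than a suitable constant, the rate of its squared jumps is at least
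\[
\frac{nv^2}{u}\,Q_u^R(1-C\rho)^2\ge c\nu .
\]

We claim that the probability $p$ that $X$ stays above $-C$ up to time $h$ is at most
\[
p(h)=\min\big\{1,\ C(\rho_I+(\nu h)^{-1/2})\big\}.
\]
Let $\vartheta=C_2(\rho_I+(\nu h)^{-1/2})$ with $C_2$ large. We may assume $\vartheta\le1$. Since $e^{-y}-1\ge-y+cy^2$ for bounded $y$, the function $\Phi(y)=\log\E e^{-\vartheta X_y}$ has derivative at least $\nu(c\vartheta^2-C\vartheta\rho_I)\ge1/h$. Stop the martingale $\exp(-\vartheta X_y-\Phi(y))$ at time $h$ or at the first passage below $-C$. The overshoot is bounded, so
\[
1\le e^{C\vartheta}(1-p+pe^{-1}).
\]
Hence $p\le C\vartheta$, as claimed.

Right endpoints have intensity at most $C\nu$ on $I$, and the two conditions in \eqref{eq:persist} involve disjoint sets of cells. The Mecke formula gives
\[
\E\kappa_I\le C\nu|I|\,p(|I|)^2\le Cn\eps^2 .
\]
For two points at distance $h$, keep the two outward conditions, and keep the two inward conditions up to the midpoint. These four events are independent, so
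\[
\E[\kappa_I(\kappa_I-1)]\le C\nu|I|\,p(|I|)^2\int_0^{|I|}\nu\,p(h/2)^2\,dh\le Cn\eps^2(n\eps^2+\lambda).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:exp}}

We first approximate $M=M_\omega$ in $\cV$, for any $\omega$ with $\|\omega\|_*\le C$. Approximations that are constant between the knots of the NPMLE are also the main tool of \citet{GG97,GG99}.

Work on $\cE$. Call a block \emph{inner} if $B\subset[C_0\eps,b]$ and $\hF_B\le(1+b)/2$. By Lemma~\ref{lem:unif}, the inner blocks are consecutive and cover $[C\eps,b-C\lambda/n]$. On each of them $cu\le\hF_B\le Cu$. Moreover \eqref{eq:ratio} holds for every cell, regular or not, with an endpoint in an inner block. Define $\tM\in\cV$ by
\[
\tM_B=\int_B\delta M\Big/\int_B\delta\quad\text{on inner blocks},\qquad\tM=0\quad\text{elsewhere}.
\]
Then $|\tM(u)|+\TV(\tM;(0,u])\le Cu$.

Take a large constant $C_1$. Let $\Xi(u)=\TV(M;[u-C_1\eps,u+C_1\eps])$ for $u\in[2C_1\eps,b-2C_1\eps]$, and $\Xi(u)=u$ elsewhere in $(0,b]$. This function is deterministic, and $|\tM-M|\le C\Xi$ for all $(i,w)$. By Fubini's theorem and Lemma~\ref{lem:info},
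\[
\int_0^b\frac{\sigma(u)\Xi(u)}u\,du\le C\eps^2+C\eps^2\int_{[C_1\eps,b]}\frac{|dM|(u)}u\lesssim\eps^2,
\]
and in particular $\int\Xi\lesssim\eps$. Put $\chi(A)=\min\{1,(\Xi(L)+\Xi(R))/|A|\}$. Then
\begin{equation}\label{eq:chi}
\frac{|(\tM-M)(A)|}{|A|}\le C\chi(A),\qquad P[\rho\chi]\le\int\sigma\,(\delta\Xi+\cK\Xi)\lesssim\eps^2,\qquad P\chi\lesssim\eps .
\end{equation}

For the rest of this subsection $\omega=\omega_0$. By Bernstein's inequality we may add to the definition of $\cE$ the requirement that $P_n[\rho^2+\rho\chi]\lesssim\eps^2$. It implies $P_n\chi\lesssim\eps$. Let $e=\hM-\tM$. On every observed cell,
\begin{equation}\label{eq:split}
|\hm-m|\le|e(A)|/\hF(A)+C\rho+C\chi .
\end{equation}
For $N\in\cV$ let $\|N\|_n^2=P_n[N(A)^2/\hF(A)^2]$, so that $w\|N\|_n^2\le\ha(N,N)\le\|N\|_n^2$.

\begin{lemma}\label{lem:gal}
On $\cE$, for all $(i,w)$, we have $\|e\|_n\lesssim w^{-1}\sqrt{\kappa/n}$.
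\end{lemma}

\begin{proof}
For $N\in\cV$ we have $\ha(\hM,N)=\ell(N)=a(M,N)$. Hence
\[
\ha(e,N)=a(M-\tM,N)+(P-P_w)\Big[\frac{\tM(A)N(A)}{|A|^2}\Big]+P_w\Big[\tM(A)N(A)\Big(\frac1{|A|^2}-\frac1{\hF(A)^2}\Big)\Big].
\]

In the first term, $\delta(M-\tM)N$ integrates to zero over each inner block. On the complement $O$ of the inner blocks, $|\delta M|\le C$ and $\int_O\hF\le C\eps^2$. By the Cauchy-Schwarz inequality and \eqref{eq:hardy}, the first term is at most
\[
C\int_O|N|+C\int\Xi\int|N|\lesssim\eps\|N\|_n .
\]
By \eqref{eq:ratio}, the third term is at most $CP_n[\rho\,|N(A)|/\hF(A)]\lesssim\eps\|N\|_n$.

The second term is $\sum_BN_By_B$, where $y_B=(P-P_w)[\tM(A)\partial_B(A)/|A|^2]$. Write $\tM$ as a combination of indicators of intervals whose coefficients have absolute sum at most $C$. By \eqref{eq:rect}, the cells with $L>0$ contribute at most $C(\sqrt{|B|\lambda/n}+\lambda/n)$ to $y_B$. The cells with $L=0$ contribute only if $B$ is inner, and then at most $C\hF_B^{-1}(\sqrt{\hF_B|B|\lambda/n}+\lambda/n)$. Since $n|B|\le C\lambda n_B$,
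\[
|y_B|\le\frac{C\lambda}n\big(n_B/\hF_B+\hF_B^{-2}\big)^{1/2}.
\]
We also have
\[
\sum_BN_B^2\big(n_B/\hF_B+\hF_B^{-2}\big)\le Cn\|N\|_n^2 .
\]
Indeed, a block that starts before $\eta$ starts at the end of an observed cell $(0,R_j]$, which contributes $N_B^2/\hF_B^2$ to $n\|N\|_n^2$. The other blocks have $\hF_B\ge\eta/2$, so all remaining terms are covered by Lemma~\ref{lem:exact}(a). There are at most $\kappa$ blocks. By the Cauchy-Schwarz inequality, the second term is $\lesssim\sqrt{\kappa/n}\,\|N\|_n$.

Take $N=e$ and use $\eps\lesssim\sqrt{\kappa/n}$.
\end{proof}

We must now evaluate $e_{i,w}$ at the very observation whose weight was changed. All spaces $\cV_{i,w}$ lie in the span $\mathcal W$ of the functions $\one_{[t,b]}$, $t\in\cC$. Consider the vectors $(N(A_j)/|A_j|)_j$, indexed by the regular observations, for $N\in\mathcal W$. They form a space of dimension at most $\kappa$. Let $H$ be the orthogonal projection on this space, and set $H_{jj}=0$ for irregular observations. The matrix $H$ does not depend on $(i,w)$, its trace is at most $\kappa$, and every vector $y$ in its range satisfies $y_i^2\le H_{ii}\sum_jy_j^2$. By \eqref{eq:ratio} and Lemma~\ref{lem:gal}, if $A_i$ is regular then
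\[
|e_{i,w}(A_i)|/\hF_{i,w}(A_i)\lesssim w^{-1}\sqrt{\kappa H_{ii}} .
\]

Next, $|\hm_{i,w}|\le C\lambda$ on all observed cells. This follows from the first bound in \eqref{eq:hardy}: directly if $L=0$ or $R=1$, and from $\hF(A)\ge\eta/2$ otherwise. Since $\rho\ge c$ on irregular cells, \eqref{eq:split} gives, for every $i$,
\begin{equation}\label{eq:point}
|\hm_{i,w}(A_i)-m(A_i)|\lesssim\min\big\{1,\ w^{-1}\sqrt{\kappa H_{ii}}+\rho(A_i)+\chi(A_i)\big\}.
\end{equation}

It remains to identify the end of the path. Letting $w\to0$ in the inequality that defines $\hF_{i,w}$ shows that $\hF_{i,0}$ maximizes the likelihood of the other $n-1$ observations. It can differ from their NPMLE only by an atom at $R_i\le b$, and then $R_i\in\cC$. The NPMLE is obtained by moving this atom to the next right endpoint. No left endpoint lies in between, since otherwise the move would strictly increase the likelihood. So the move changes $\ell$ by at most $C\lambda/n$. By Lemma~\ref{lem:exact}(c), the standard pseudo-observation satisfies, on $\cE$,
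\[
\Big|\Gamma_i-\hmu-\int_0^1\hm_{i,w}(A_i)\,dw\Big|\le C\lambda\big(n^{-1}+\one\{R_i\in\cC\}\big).
\]
In particular $\max_i|\Gamma_i|\le C\lambda$ on $\cE$, for both versions.

For the standard version, integrate \eqref{eq:point} over $w$, using the first bound when $w<1/n$. For the infinitesimal version, take $w=1$. Since $|\hmu-\mu|\le C\int\sigma\le C\eps$, we obtain in both cases, on $\cE$,
\[
\frac1n\sum_{i=1}^n(\Gamma_i-Y_i)^2\lesssim\frac{\kappa^2}n+P_n[\rho^2+\chi^2]+\eps^2\lesssim\frac{\kappa^2}n+\eps .
\]
Outside $\cE$ the left-hand side is at most $Cn^2$. Lemma~\ref{lem:knots} and exchangeability give \eqref{eq:exp}. A split pseudo-observation is a standard one in a sample of size $n_1+1$, which proves the last statement.\qed

\subsection{Proofs of Corollary~\ref{cor} and Theorem~\ref{th:reg}}

From now on $w=1$. Let $\|\phi\|_\square$ be the infimum of the numbers $y$ such that $\phi$ is a uniform limit of combinations of indicators of rectangles whose coefficients have absolute sum at most $y$. This norm is submultiplicative. Define
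\[
r_n=\frac\kappa n+\sup\big\{|(P_n-P)\phi|:\ \|\phi\|_\square\le\lambda^4,\ P\phi^2\le n^{-1/4}\big\}.
\]
Rectangles form a VC class. So the unit ball of $\|\cdot\|_\square$ has a uniform entropy integral $\mathcal J(y)\le Cy^c$ \citep[Theorem~2.6.9]{VW96}. Over its members with $P\phi^2\le y^2$, the expected supremum of $\sqrt n|(P_n-P)\phi|$ is at most $C\mathcal J(y)\{1+\mathcal J(y)/(y^2\sqrt n)\}$ \citep[Theorem~2.1]{VW11}. Taking $y=n^{-1/8}$ and using Lemma~\ref{lem:knots} gives the first bound below. The second follows from \eqref{eq:rect} and Lemma~\ref{lem:knots}:
\begin{equation}\label{eq:rn}
\E[r_n\one_\cE]\lesssim n^{-1/2-c},\qquad\E[r_n^2\one_\cE]\lesssim n^{-1}.
\end{equation}
We write $X\approx X'$ when $|X-X'|\lesssim r_n$ on $\cE$.

\begin{lemma}\label{lem:lin}
\leavevmode
\begin{enumerate}
\item[(a)] Uniformly over $\|\omega\|_*\le C$, we have $\int\omega D\approx P_nm_\omega$.
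\item[(b)] Let $G$ be $1$-Lipschitz on $[0,1]$ with $G(0)=G(1)=0$. Put
\[
\gamma(A)=G(A)/|A|,\qquad\omega_G(u)=(Q_u^R-Q_u^L)(\gamma m),\qquad s_G=\gamma m-P[\gamma m]-m_{\omega_G}.
\]
Then $|s_G|\le C$, and $s_G$ is orthogonal in $L^2(P)$ to the constants and to $N(A)/|A|$ for all bounded $N$. Uniformly in $G$,
\[
P_n[\gamma(\hm-m)]\approx-P_ns_G .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $N^\circ=\one\{A\text{ regular}\}N(A)/|A|$. Suppose that $|N(u)|+\TV(N;(0,u])\le Cu$ for $u\ge C_0\eps$. Then $|N^\circ|\le C$ and $\|N^\circ\|_\square\le C\lambda$. Indeed, on the cells with $L=0$, $N^\circ$ is a function of $R$ with variation $O(\lambda)$. On the others, $1/|A|$ is the restriction of a smooth function on $[0,1]^2$. This remark applies to $M_\omega$, $\tM$, $D$, $G$ and $\widehat G=G\circ\hF$.

Irregular cells contribute $O(\eps^2)$ to the integral of a bounded function under $P$ or $P_n$. By Lemma~\ref{lem:unif}, they also contribute $O(\eps^2)$ to $\int(|A|+\hF(A))\,dQ$. We use these facts, and $\eps^2\lesssim r_n$, to insert or remove them.

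(a) Let $\tM$ be the approximation of $M=M_\omega$. The ratio $\tM(A)/\hF(A)$ is bounded. On regular cells, $|A|/\hF(A)=1-D^\circ+O(\rho^2)$. So \eqref{eq:score} with $N=\tM$ gives
\[
P_n\tM^\circ\approx P_n[\tM^\circ D^\circ].
\]
By \eqref{eq:ratio} and \eqref{eq:chi}, the functions $(\tM-M)^\circ$ and $\tM^\circ D^\circ$ belong to the class that defines $r_n$. Using \eqref{eq:bal} in the first line and \eqref{eq:chi} in the second,
\begin{align*}
P_n\tM^\circ-P_nm_\omega&\approx P(\tM-M)^\circ\approx0,\\
P_n[\tM^\circ D^\circ]&\approx P[\tM^\circ D^\circ]\approx P[M^\circ D^\circ]\approx a(M,D)=\int\omega D .
\end{align*}

(b) Now $M=M_{\omega_0}$. The functions $G(u)/u$ and $M(u)/u$ have bounded $\|\cdot\|_*$-norms, so Assumption~\ref{as:reg} gives $\|\omega_G\|_*\le C$. Hence $s_G$ is bounded. For bounded $N$,
\[
P\big[\gamma m\,N(A)/|A|\big]=\int\omega_GN=P\big[m_{\omega_G}N(A)/|A|\big].
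\]
Together with \eqref{eq:bal}, this proves the orthogonality.

The function $\widehat G$ belongs to $\cV$. On observed cells, $\widehat\gamma=\widehat G(A)/\hF(A)$ satisfies $|\widehat\gamma|\le1$ and $|\widehat\gamma-\gamma|\le C\rho$. By \eqref{eq:split} and Lemma~\ref{lem:gal},
\[
P_n|(\widehat\gamma-\gamma)(\hm-m)|\le C(P_n\rho^2)^{1/2}\|e\|_n+CP_n[\rho^2+\rho\chi]\lesssim\kappa/n .
\]
So we may replace $\gamma$ by $\widehat\gamma$. By the definition of $\hM$,
\[
P_n[\widehat\gamma\,\hm]=\ha(\hM,\widehat G)=a(M,\widehat G)\approx P[M^\circ\widehat G^\circ].
\]
On regular cells, $\widehat\gamma=\widehat G^\circ-\widehat\gamma D^\circ=\widehat G^\circ-G^\circ D^\circ+O(\rho^2)$. Therefore
\[
P_n[\gamma(\hm-m)]\approx-(P_n-P)[M^\circ\widehat G^\circ]+P_n[M^\circ G^\circ D^\circ].
\]
The functions $M^\circ(\widehat G^\circ-G^\circ)$ and $M^\circ G^\circ D^\circ$ are bounded by $C\rho$, so they belong to the class that defines $r_n$. The right-hand side is thus $\approx-(P_n-P)[\gamma m]+\int\omega_GD$. Apply (a) to $\omega_G$.
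\end{proof}

Lemma~\ref{lem:lin}(a) and \eqref{eq:rn} give $\hmu-\mu=P_nm+o_\Prob(n^{-1/2})$. Theorem~\ref{th:exp} gives $P_n(\Gamma-Y)^2\to0$ in probability. These two facts prove Corollary~\ref{cor}.

Let now $\zeta$ be a bounded real function of $Z$. Define $G(u)=\E[(\zeta-\E\zeta)\one\{T^*\le u\}]$ on $[0,b]$, and extend it linearly to $G(1)=0$. This function is Lipschitz, and by Assumption~\ref{as:ind},
\[
\bar\zeta(A):=\E[\zeta\mid A]=\E\zeta+\gamma(A).
\]
Let $[\zeta]=|\E\zeta|+\mathrm{Lip}(G)$ and $s_\zeta=s_G$. For infinitesimal pseudo-observations, $\Gamma-Y=\ell(D)+\hm-m$. By \eqref{eq:score}, $P_n\hm=P_n\widehat\gamma=0$. It follows that $P_n(\Gamma-Y)=\ell(D)-P_nm\approx0$ and that $|\ell(D)P_n\gamma|\lesssim[\zeta]\eps^2$. By Lemma~\ref{lem:lin}(b) and homogeneity, on $\cE$ and simultaneously for all $\zeta$,
\begin{equation}\label{eq:master}
\Big|P_n[\zeta(\Gamma-Y)]-P_n[(\zeta-\bar\zeta)(\Gamma-Y)]+P_ns_\zeta\Big|\lesssim[\zeta]\,r_n .
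\end{equation}

We can now prove Theorem~\ref{th:reg}. Let $S_n(\beta)$ be the left-hand side of \eqref{eq:gee}. By Theorem~\ref{th:exp}, for both versions, $S_n(\beta_0)=O_\Prob(\lambda^Cn^{-1/6})$ and $\nabla S_n(\beta_0)\to-\Omega$ in probability. The second derivatives of $S_n$ are $O_\Prob(1)$ uniformly near $\beta_0$. With probability tending to one, $\beta\mapsto\beta+\Omega^{-1}S_n(\beta)$ is therefore a contraction of a small ball around $\beta_0$. Its fixed point satisfies
\[
\widehat\beta-\beta_0=(\Omega^{-1}+o_\Prob(1))S_n(\beta_0),
\]
which proves consistency.

For the infinitesimal version, apply \eqref{eq:master} to each coordinate $\zeta_j$ of $\zeta(\beta_0,\cdot)$, and let $s=(s_{\zeta_j})_j$. Given $A_1,\dots,A_n$, the average $P_n[(\zeta_j-\bar\zeta_j)(\Gamma-Y)]$ is centered with variance at most $Cn^{-1}P_n(\Gamma-Y)^2$. It is therefore $o_\Prob(n^{-1/2})$. With \eqref{eq:rn}, this gives the stated expansion.

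Equation~\eqref{eq:cond} and the orthogonality in Lemma~\ref{lem:lin}(b) show that $\E[s\mid T^*,Z]=0$. Since $Y-\psi^*(Z)=m(A)+\mu-\psi^*(Z)$, the same orthogonality yields
\[
\E[\zeta_j(Y-\psi^*)s_{\zeta_l}]=P[\bar\zeta_j\,m\,s_{\zeta_l}]=P[s_{\zeta_j}s_{\zeta_l}].
\]
So $\zeta(Y-\psi^*)-s$ has covariance $\Sigma-\E[ss^\top]$. Finally, $P_n(\Gamma-Y)^2\to0$ implies that the empirical versions of $\Omega$ and $\Sigma$, computed with $\Gamma$ and $\widehat\beta$, are consistent.\qed

\subsection{Proof of Theorem~\ref{th:sl}}

The argument follows the scheme of \citet{DL}. Consider one fold, write $n$ for its size and $P_n$ for its empirical law, and condition on the trained predictors. The functions $\zeta_k=\widehat\psi_k^{\,v}-\psi^*$ are then fixed and bounded by $\tau$. Let $\|\zeta_k\|^2=\E\zeta_k(Z)^2$, which is the excess risk of the $k$th predictor. The difference between its empirical excess loss and its excess risk is
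\[
W_k=\Big(P_n[\zeta_k^2-2\zeta_k(Y-\psi^*)]-\|\zeta_k\|^2\Big)-2P_n[\zeta_k(\Gamma-Y)].
\]
We show that, for $y\in(0,1]$,
\begin{equation}\label{eq:goal}
\E\max_k\big(|W_k|-y\|\zeta_k\|^2\big)_+\lesssim\Delta_n/y .
\end{equation}

We use the following consequence of Bernstein's inequality and a union bound. Let $X_k$ be an average of $n$ independent centered variables that are bounded by $C_3\ge1$ and have variances at most $C_3^2\|\zeta_k\|^2$. Then
\begin{equation}\label{eq:bern}
\E\max_k\big(|X_k|-y\|\zeta_k\|^2\big)_+\le CC_3^2\,\frac{1+\log K_n}{yn}.
\end{equation}
Below it is applied with $y$ divided by fixed constants. By \eqref{eq:unb}, it covers the first term of $W_k$.

For the second term we always have
\[
2|P_n[\zeta_k(\Gamma-Y)]|\le\frac y4P_n\zeta_k^2+\frac4yP_n(\Gamma-Y)^2 .
\]
Apply \eqref{eq:bern} to $P_n\zeta_k^2-\|\zeta_k\|^2$ and Theorem~\ref{th:exp} to the last term. This proves \eqref{eq:goal} when $\Delta_n$ includes $n_V^{-1/3}$.

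Now suppose that the pseudo-observations are infinitesimal and that the conditional density is bounded. Then $\Prob(T^*\in I\mid Z)\le C|I|$ for every interval $I\subset(0,b]$ and for every fixed cell $I$. Hence
\[
[\zeta_k]\le C\|\zeta_k\|,\qquad|s_{\zeta_k}|\le C\|\zeta_k\|,\qquad\E[\zeta_k^2\mid A]\le C\|\zeta_k\|^2 .
\]
On $\cE$, decompose $P_n[\zeta_k(\Gamma-Y)]$ as in \eqref{eq:master}. Given $A_1,\dots,A_n$, the bound \eqref{eq:bern} applies to $P_n[(\zeta_k-\bar\zeta_k)(\Gamma-Y)]$ with $C_3=C\lambda$. It also applies, unconditionally, to $P_ns_{\zeta_k}$. The remainder is at most
\[
C\lambda^C\|\zeta_k\|r_n\le\frac y8\|\zeta_k\|^2+\frac{C\lambda^Cr_n^2}y,
\]
which is controlled by \eqref{eq:rn}. Outside $\cE$ we have $|W_k|\le Cn$, which contributes $O(n^{-4})$. This proves \eqref{eq:goal} in the remaining case.

Let $\overline W$ be the average over the folds of $\max_k(|W_k|-y\|\zeta_k\|^2)_+$. The cross-validated loss of $\widehat k$ is at most that of $\widetilde k$, so
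\[
(1-y)\big(\widetilde\theta_n(\widehat k)-\theta^*\big)\le(1+y)\big(\widetilde\theta_n(\widetilde k)-\theta^*\big)+2\overline W .
\]
Taking $y=\alpha/3$ and expectations gives the finite sample result. For the asymptotic result, divide by $\E[\widetilde\theta_n(\widetilde k)-\theta^*]$, let $n\to\infty$ and then $\alpha\to0$.\qed

\begin{thebibliography}{99}
\small

\bibitem[Abramson and Evans(2014)]{AE}
J. Abramson and S. N. Evans. Lipschitz minorants of Brownian motion and L\'evy processes. \emph{Probab. Theory Related Fields}, 158:809--857, 2014.

\bibitem[Andersen et~al.(2004)]{AHK}
P. K. Andersen, M. G. Hansen and J. P. Klein. Regression analysis of restricted mean survival time based on pseudo-observations. \emph{Lifetime Data Anal.}, 10:335--350, 2004.

\bibitem[Bouaziz(2023)]{Bou}
O. Bouaziz. Fast approximations of pseudo-observations in the context of right censoring and interval censoring. \emph{Biom. J.}, 65, 2023. arXiv:2109.02959.

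\bibitem[Cwiling et~al.(2024)]{CPB}
A. Cwiling, V. Perduca and O. Bouaziz. Pseudo-observations and super learner for the estimation of the restricted mean survival time. arXiv:2404.17211, 2024.

\bibitem[Dudoit and van der Laan(2005)]{DL}
S. Dudoit and M. J. van der Laan. Asymptotics of cross-validated risk estimation in estimator selection and performance assessment. \emph{Stat. Methodol.}, 2:131--154, 2005.

\bibitem[Geskus and Groeneboom(1997)]{GG97}
R. B. Geskus and P. Groeneboom. Asymptotically optimal estimation of smooth functionals for interval censoring, parts 1 and 2. \emph{Stat. Neerl.}, 50:69--88, 1996, and 51:201--219, 1997.

\bibitem[Geskus and Groeneboom(1999)]{GG99}
R. B. Geskus and P. Groeneboom. Asymptotically optimal estimation of smooth functionals for interval censoring, case 2. \emph{Ann. Statist.}, 27:627--674, 1999.

\bibitem[Graw et~al.(2009)]{GGS}
F. Graw, T. A. Gerds and M. Schumacher. On pseudo-values for regression analysis in competing risks models. \emph{Lifetime Data Anal.}, 15:241--255, 2009.

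\bibitem[Groeneboom(1996)]{Gro}
P. Groeneboom. Lectures on inverse problems. In \emph{Lectures on Probability Theory and Statistics}, Lecture Notes in Math. 1648. Springer, 1996.

\bibitem[Groeneboom and Wellner(1992)]{GW}
P. Groeneboom and J. A. Wellner. \emph{Information Bounds and Nonparametric Maximum Likelihood Estimation}. Birkh\"auser, 1992.

\bibitem[Han et~al.(2012)]{HAT12}
S. Han, A.-C. Andrei and K.-W. Tsui. A flexible modeling approach for current status survival data via pseudo-observations. \emph{Korean J. Appl. Stat.}, 25:947--958, 2012.

\bibitem[Han et~al.(2014)]{HAT14}
S. Han, A.-C. Andrei and K.-W. Tsui. A semiparametric regression method for interval-censored data. \emph{Comm. Statist. Simulation Comput.}, 43:18--30, 2014.

\bibitem[Huang and Wellner(1995)]{HW}
J. Huang and J. A. Wellner. Asymptotic normality of the NPMLE of linear functionals for interval censored data, case 1. \emph{Stat. Neerl.}, 49:153--163, 1995.

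\bibitem[Jacobsen and Martinussen(2016)]{JM}
M. Jacobsen and T. Martinussen. A note on the large sample properties of estimators based on generalized linear models for correlated pseudo-observations. \emph{Scand. J. Stat.}, 43:845--862, 2016.

\bibitem[Jaeckel(1972)]{Jae}
L. A. Jaeckel. The infinitesimal jackknife. Memorandum, Bell Laboratories, 1972.

\bibitem[Johansen et~al.(2021)]{Joh}
M. N. Johansen, S. Lundbye-Christensen, J. M. Larsen and E. T. Parner. Regression models for interval censored data using parametric pseudo-observations. \emph{BMC Med. Res. Methodol.}, 21:36, 2021.

\bibitem[Meyer and Woodroofe(2000)]{MW}
M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. \emph{Ann. Statist.}, 28:1083--1104, 2000.

\bibitem[Overgaard et~al.(2017)]{OPP}
M. Overgaard, E. T. Parner and J. Pedersen. Asymptotic theory of generalized estimating equations based on jack-knife pseudo-observations. \emph{Ann. Statist.}, 45:1988--2015, 2017.

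\bibitem[Parner et~al.(2023)]{PAO}
E. T. Parner, P. K. Andersen and M. Overgaard. Regression models for censored time-to-event data using infinitesimal jack-knife pseudo-observations, with applications to left-truncation. \emph{Lifetime Data Anal.}, 29:654--671, 2023.

\bibitem[Sabath\'e et~al.(2020)]{Sab}
C. Sabath\'e, P. K. Andersen, C. Helmer, T. A. Gerds, H. Jacqmin-Gadda and P. Joly. Regression analysis in an illness-death model with interval-censored data: a pseudo-value approach. \emph{Stat. Methods Med. Res.}, 29:752--764, 2020.

\bibitem[Schick and Yu(2000)]{SY}
A. Schick and Q. Yu. Consistency of the GMLE with mixed case interval-censored data. \emph{Scand. J. Stat.}, 27:45--55, 2000.

\bibitem[Turnbull(1976)]{Tur}
B. W. Turnbull. The empirical distribution function with arbitrarily grouped, censored and truncated data. \emph{J. R. Stat. Soc. Ser. B}, 38:290--295, 1976.

\bibitem[van der Laan and Dudoit(2003)]{LD}
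M. J. van der Laan and S. Dudoit. Unified cross-validation methodology for selection among estimators and a general cross-validated adaptive epsilon-net estimator. U.C. Berkeley Division of Biostatistics Working Paper 130, 2003.

\bibitem[van der Laan et~al.(2007)]{LPH}
M. J. van der Laan, E. C. Polley and A. E. Hubbard. Super learner. \emph{Stat. Appl. Genet. Mol. Biol.}, 6, 2007.

\bibitem[van der Vaart and Wellner(1996)]{VW96}
A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem[van der Vaart and Wellner(2011)]{VW11}
A. W. van der Vaart and J. A. Wellner. A local maximal inequality under uniform entropy. \emph{Electron. J. Stat.}, 5:192--203, 2011.

\bibitem[Yang et~al.(2024)]{YLDC}
C. Yang, X. Li, L. Diao and R. J. Cook. Regression trees for interval-censored failure time data based on censoring unbiased transformations and pseudo-observations. \emph{Canad. J. Statist.}, 52, 2024.

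\end{thebibliography}

\end{document}
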